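# The Price of Speedup in Graph Clustering: Conditional Query Lower Bounds for Weak Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

The divide and conquer framework of Yang & Xu (2015) clusters a graph on $n$ nodes through subgraphs on $n/m$ nodes. In return it needs an edge density gap $\delta=p-q$ that is $\sqrt m$ times larger. We ask whether any polynomial-time algorithm can do better with equally few adjacency queries, chosen adaptively. We consider a fixed number of clusters of size about $K$ among outliers, with $q$ constant, $K/n$ and $\delta$ polynomially small, and $K$ polynomially above $\sqrt n/\delta$.

Suppose that a monotone adversary sees the queries, there are at least two clusters, and $K$ is polynomially below $\sqrt n/\delta^2$. Under the planted sparse vector conjecture, the $\sqrt m$ loss is then unavoidable, and the optimal number of queries is $n/\delta^2+(n/K)^4/\delta^4$ up to a factor $n^{o(1)}$. Without an adversary, the optimum is $n/\delta^2+(n/K)^3/\delta^4$ up to such a factor, assuming subexponential hardness of planted dense subgraph recovery.

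## 1. Introduction

Graph clustering asks for groups of nodes that are connected with probability at least $p$ internally and at most $q$ otherwise. Convex programs find clusters of size $K$ among $n$ nodes when $\delta=p-q\gtrsim\sqrt n/K$. They tolerate outliers, as well as an adversary who adds edges inside clusters and deletes edges elsewhere (Chen et al., 2014).

To handle large graphs, Yang & Xu (2015) solve such a program on random subgraphs with $n/m$ nodes and fuse the results. Each subproblem has only $n^2/m^2$ entries, but their guarantee requires, up to logarithms,
$$\delta\gtrsim \sqrt{mn}/K. \tag{1}$$
They present this loss as the price of speed. An induced subgraph is only one way to spend $n^2/m^2$ queries, however. An algorithm could inspect a few nodes closely, follow promising neighborhoods, or choose each query in light of all earlier answers.

Little is known about the limits of such algorithms. Rácz & Schiffer (2020) and Huleihel et al. (2021) proved information-theoretic query bounds, which fall polynomially short of what known efficient algorithms use. Mardia et al. (2020) find a planted clique in time $\tilde O(n+(n/K)^3)$. They prove a matching conditional bound for nonadaptive algorithms with rectangular query sets, and Mardia et al. (2024) treat nonadaptive low-degree tests. For weak signals, Peng & Zhang (2021) argue that the cost of clustering a subsample cannot be lowered in general, since this would beat the conjectured threshold for the whole graph. That argument does not apply to graphs that are polynomially above the threshold.

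The aim of this paper is to determine how far (1) can be improved when the signal is weak. We give two reductions, each valid for all adaptive polynomial-time algorithms. The first shows that, in a polynomial range of cluster sizes, (1) is optimal against a monotone adversary that sees the queries. The second shows that without an adversary, at most a factor $(K/n)^{1/4}$ can be gained. The two query bounds rest on different hardness conjectures, stated in Section 3, and both are attained by variants of divide and conquer.

Several of our tools are borrowed. Bernoulli cloning and the planting of diagonal entries come from Brennan et al. (2019), and whitening by correlated noise from Brennan & Bresler (2020). Bresler & Harbuzova (2025) take inner products of cloned samples to turn a covariance model into a Wigner model. Planted vectors were linked to adversarial robustness by d'Orsi et al. (2020). Mardia et al. (2024) set aside heavily queried nodes and compress the remaining queries onto few nodes. Guessing an adaptive algorithm's choices at subexponential cost is known in cryptography as complexity leveraging.

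**Notations.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\Phi$ for the standard normal distribution function, and $[n]=\{1,\dots,n\}$. Logarithms are natural, and "w.h.p." means with probability $1-o(1)$. Set sizes are rounded to integers, and $n$ is sufficiently large. As is customary, reductions may use exact real arithmetic and sampling.

## 2. Graph Clustering with Few Queries

### 2.1. Random and Semirandom Blockmodels

Fix $q\in(0,1)$, an integer $r\ge1$, and $a,b>0$ with $a+b<1/2$. Put
$$K=n^{1-a},\qquad \delta=n^{-b},\qquad p=q+\delta .$$
The condition $a+b<1/2$ says that $K$ is polynomially above $\sqrt n/\delta$.

In the **random model**, $r$ disjoint clusters with sizes in $[K,2K]$ are placed uniformly at random in $[n]$. The other nodes are outliers. Pairs are joined independently, with probability $p$ inside a cluster and $q$ otherwise. An algorithm accesses the graph by querying pairs, and we may assume that it never repeats a query.

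In the **semirandom model**, each answer first passes through an adversary who knows the clusters, the graph and the queries so far. The adversary may change $0$ to $1$ inside a cluster, and $1$ to $0$ elsewhere. This is the query form of the semirandom blockmodel of Chen et al. (2014), and is similar to the oracle of Del Pia et al. (2022).

An algorithm *solves* a model if, given the parameters, it runs in randomized polynomial time and outputs all clusters exactly w.h.p., uniformly over cluster sizes and adversaries. The *query exponent* of a model is the infimum of the $c$ for which it can be solved with $O(n^c)$ queries.

### 2.2. Intuition

Divide and conquer needs a subgraph with about $d=(n/K\delta)^2$ nodes, and hence $d^2$ queries. Suppose an algorithm uses polynomially fewer. We can then charge each query to one endpoint so that every node is charged far fewer than $d$ times.

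Now give each node a random vector in $\mathbb R^d$, with the vectors of a cluster tilted along a hidden direction. One such vector contains enough independent noise for all queries charged to its node, so inner products can serve as answers. The vectors can also be given identity covariance, which makes the direction hard to find even from $n\gg d$ of them. This leaves a slight dependence among the answers, which a monotone adversary can produce.

In the random model, degrees reveal cluster nodes at a cost of about $dn/K$ queries each. About $\delta^{-2}$ of these nodes form a *super node* against which every other node can be classified. A lower bound must therefore handle algorithms that really do find polynomially many cluster nodes. We fold the lightly queried nodes onto a small hard instance and guess which of the heavily queried nodes belong to the cluster.

### 2.3. Algorithms

Algorithm 1 is a version of divide and conquer that solves only one subproblem. Its optional screening step follows Mardia et al. (2020). As in Yang & Xu (2015), CSX denotes the convex program of Chen et al. (2014).

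**Algorithm 1: Clustering through One Subgraph**

Let $L=\log^5 n$.

1. Draw a random set $W$ of $Ln^{2a+2b}$ nodes. Without screening, let $U=W$.
2. With screening, draw a random set $U_0$ of $Ln^{a+2b}$ further nodes and query $U_0\times W$. Let $U$ consist of the nodes of $U_0$ with at least $(q+\delta K/(4n))|W|$ neighbors in $W$.
3. Query all pairs in $U$ and run CSX. The first $L/(2\delta^2)$ nodes of each recovered cluster form a super node.
4. Query each node outside $U$ against each super node. Add it to that cluster if the edge density is at least $q+\delta/2$.

Algorithm 2 turns a clustering algorithm into a hypothesis test for vectors.

**Algorithm 2: A Test Built from a Clustering Algorithm**

Input: a clustering algorithm $\mathfrak A$ and vectors $g_1,\dots,g_n\in\mathbb R^d$. Let $\Delta=d/\log^2n$ and $\kappa=\min\{q,1-q\}/2$.

1. Draw independent $\xi_u\sim N(0,I_d)$ and set $x_u=(g_u+\xi_u)/\sqrt2$ and $z_u=(g_u-\xi_u)/\sqrt2$. For a list $U$ of nodes, let $X_U$ have columns $x_u$, $u\in U$. Give each node $w$ an empty list $U_w$.
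2. Run $\mathfrak A$. For each query, let $w$ be an endpoint with the fewest earlier queries, and let $u$ be the other endpoint.
   - Append $u$ to $U_w$. If $\|X_{U_w}\|>2\sqrt d$, return "planted".
   - Let $C=X_{U_w}/(4\sqrt d)$. Extend the noise vector $\omega_w$ by one coordinate, drawn from its conditional law under $N(0,I-C^\top C)$.
   - Let $y$ be the last coordinate of $C^\top z_w+\omega_w$. Answer $1$ with probability $q-\delta+\kappa\,\mathrm{sign}(y)$.
3. Let $U$ be the first $\min\{\Delta,K\}$ nodes of the first output cluster. Return "planted" if $\|X_U\|>2\sqrt d$. Otherwise, or if there is no such $U$, return "null".

## 3. Theoretical Analysis

We state the upper bounds first, followed by the two lower bounds. The proofs are in the appendices.

### 3.1. Performance Guarantee of Algorithm 1

**Theorem 1.** *Without screening, Algorithm 1 solves the semirandom model with $\tilde O(n^{1+2b}+n^{4a+4b})$ queries. With screening, it solves the random model with $\tilde O(n^{1+2b}+n^{3a+4b})$ queries. Solving either model requires $\Omega(n^{1+2b})$ queries.*

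**Remark.** These bounds follow from standard arguments. Our contribution is to show that the second terms are necessary.

### 3.2. Lower Bound in the Semirandom Model

The *planted sparse vector problem* asks us to distinguish two laws of $g_1,\dots,g_n\in\mathbb R^d$.

- **Null.** The vectors are independent $N(0,I_d)$.
- **Planted.** Draw a uniform unit vector $v$. Draw independent labels $s_u$, equal to $\pm\rho^{-1/2}$ with probability $\rho/2$ each and to $0$ otherwise. Given these, the $g_u$ are independent, with $\langle g_u,v\rangle\sim N(s_u/\sqrt2,1/2)$ and an independent standard Gaussian component in $v^\perp$.

**Conjecture 1.** *Fix $\zeta>0$. If $d\le n^{1-\zeta}$ and $\rho d\ge n^{1/2+\zeta}$, no polynomial-time test is correct w.h.p. under both laws.*

Mao & Wein (2021) showed that $\rho d\approx\sqrt n$ is the threshold for spectral methods and low-degree polynomials. We use their model with added Gaussian noise. This can only make the problem harder, and it is the standard safeguard against the lattice algorithms that solve noiseless instances (Zadik et al., 2022).

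**Theorem 2.** *Assume Conjecture 1. Let $r\ge2$, $a+2b>1/2$ and $\varepsilon>0$. Then no algorithm solves the semirandom model with $n^{4a+4b-\varepsilon}$ queries.*

**Remark.** The condition $a+2b>1/2$ says that $K$ is polynomially below $\sqrt n/\delta^2$. The proof uses the adversary's view of the queries. For a deterministic algorithm this is no restriction, since the adversary can simulate the run and alter the graph in advance. We do not prove this bound for algorithms whose coins are hidden from an adversary who must act in advance. The next theorem does cover those algorithms.

### 3.3. Lower Bound in the Random Model

Let $\mathrm{PDS}(N,k,\delta)$ be the random model with $N$ nodes, one cluster of size exactly $k$, and edge probabilities $q+\delta$ and $q$.

**Conjecture 2.** *Fix $\zeta>0$. Along any sequence with $N\to\infty$, $k\le N^{1-\zeta}$, $\delta\le N^{-\zeta}$ and $k^2\delta^2\le N^{1-\zeta}$, no algorithm running in time $\exp(\delta^{-2}N^{-\zeta})$ recovers the cluster of $\mathrm{PDS}(N,k,\delta)$ with probability at least $1/2$.*

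The best known algorithms in this regime take time $\exp(\tilde O(\delta^{-2}))$. Sohn & Wein (2025) support this scale with lower bounds against polynomials of degree up to order $\delta^{-2}$.

**Theorem 3.** *Assume Conjecture 2. Let $r\ge1$ and $\varepsilon>0$. Then no algorithm solves the random model with $n^{3a+4b-\varepsilon}$ queries.*

### 3.4. Complexity

**Corollary 1.** *Under the hypotheses of Theorem 2, the query exponent of the semirandom model is $\max\{1+2b,\,4a+4b\}$. Under Conjecture 2, the query exponent of the random model is $\max\{1+2b,\,3a+4b\}$.*

**Remark.** Write the query budget as $n^2/m^2$, with $m$ a power of $n$. Theorem 2 then forces $\delta\gtrsim\sqrt{mn}/K$, which is condition (1). Theorem 3 forces $\delta\gtrsim(K/n)^{1/4}\sqrt{mn}/K$. Both are also lower bounds on running time.

The monotone adversary does not change the signal strength that CSX needs, but under Conjecture 1 it makes clustering polynomially more expensive in queries. For example, when $K=n^{2/3}$ and $\delta=n^{-1/8}$, the two exponents are $11/6$ and $3/2$.

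When $2a+b\le1/2$, Theorem 1 alone determines both exponents. For $r\ge2$, the semirandom exponent thus remains open only when $a+2b\le1/2<2a+b$.

## A. Proof of Theorem 1

**Upper bounds.** We use the following result of Chen et al. (2014). Consider the random model with $n'$ nodes, outliers allowed, and smallest cluster size $K'$. There is a constant $c$ such that, if
$$\delta\ge c\max\{\sqrt{n'}/K',\ \log^2n'/\sqrt{K'}\},$$
then w.h.p. the true clustering is the unique solution of CSX. It remains so after any changes of the kind that our adversary may make.

W.h.p. each cluster has at least $K|W|/(2n)$ nodes in $W$. Without screening, the displayed condition therefore holds on $U=W$.

With screening, the expected number of neighbors in $W$ is $q|W|$ for an outlier and at least $(q+\delta K/(2n))|W|$ for a cluster node. By Hoeffding's inequality, each node is misjudged with probability $e^{-\Omega(L)}$. Hence w.h.p. $U$ consists of exactly the cluster nodes of $U_0$. Each cluster contributes between $L/(2\delta^2)$ and $3L/\delta^2$ of them, so the condition holds again.

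In either case, the super nodes are w.h.p. sets determined by the clusters and the sampled nodes. In the unaltered graph, each comparison in Step 4 fails with probability $e^{-\Omega(L)}$. The adversary can only move these densities in the correct direction. Counting the queries gives the stated bounds.

**Fewer clusters.** An algorithm for $r$ clusters yields one for fewer: append clusters of our own, generate their entries, and shuffle the node names. This changes the number of nodes by a factor $1+o(1)$, which affects none of our estimates. We may therefore take $r=2$ in Appendix B, and one cluster of size $K$ here and in Appendix C. We also stop any algorithm that exceeds its time or query budget.

**Lower bound.** Reveal all of the cluster except a random member $u$. Compare this instance with one in which only the revealed nodes form the cluster. Take $j=c'\delta^{-2}$ for a small constant $c'$. By Pinsker's inequality, the first $j$ answers involving $u$ can be coupled to agree with probability at least $3/4$.

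On the comparison instance, the run is independent of $u$. With $Q$ queries, it involves at most $2Q/j$ nodes in more than $j$ queries. The success probability is thus at most
$$\frac14+\frac{1+2Q/j}{n-K+1},$$
which forces $Q=\Omega(n/\delta^2)$. ∎

## B. Proof of Theorem 2

Suppose $\mathfrak A$ solves the semirandom model with $Q=n^{4a+4b-\varepsilon}$ queries. Choose
$$0<\sigma<\min\{\varepsilon/2,\ a,\ a+2b-\tfrac12\},\qquad d=n^{2a+2b-\sigma},\qquad \rho=3K/n .$$
These parameters lie in the range of Conjecture 1. We show that Algorithm 2 is correct w.h.p. under both laws.

**Step 1: the lists are short.** A node $w$ receives at most $\sqrt Q+1$ list entries while it has at most $\sqrt Q$ earlier queries. Each later entry is a node with more than $\sqrt Q$ queries, and there are at most $2\sqrt Q$ such nodes. Hence $|U_w|\le3\sqrt Q+1\le\Delta$.

**Step 2: the null law.** The $x_u$ are independent standard Gaussians. For a fixed set $U$ of size $\Delta$,
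$$\Pr\big(\|X_U\|>\sqrt d+\sqrt\Delta+\sqrt d/2\big)\le e^{-d/8}.$$
Since $n^\Delta e^{-d/8}\to0$, w.h.p. every $U$ with $|U|\le\Delta$ has $\|X_U\|\le2\sqrt d$. The test then returns "null".

**Step 3: the law of $y$ in the planted case.** Let $\alpha_u=\langle x_u,v\rangle$ and $\beta_u=\langle z_u,v\rangle$. Given the labels, each has law $N(s_u/2,3/4)$. Condition on
$$\mathcal H=\big(v,(s_u,x_u,\beta_u)_{u\in[n]}\big).$$
The components of $x_u$ and $z_u$ in $v^\perp$ are independent. Given $\mathcal H$, the $z_w$ are therefore independent with laws $N(\beta_wv,I-vv^\top)$.

First fix a sequence of queries that passes the norm checks, so that $\|C\|\le1/2$ throughout. For a node $w$, let $c=C^\top v$. Its coordinates are $\alpha_u/(4\sqrt d)$ for $u\in U_w$, and $\|c\|^2\le1/4$. The vector $C^\top z_w+\omega_w$ is Gaussian with mean $\beta_wc$ and covariance
$$C^\top(I-vv^\top)C+I-C^\top C=I-cc^\top .$$
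These vectors are independent for different $w$. Write $y_1,y_2,\dots$ for the coordinates, and set
$$\tau_j=\sum_{i\le j}c_i^2,\qquad M_j=\frac1{1-\tau_j}\sum_{i\le j}c_i(y_i-\beta_wc_i).$$
Gaussian conditioning shows that, given $\mathcal H$ and the past,
$$y_j\sim N\Big(c_j(\beta_w-M_{j-1}),\ \frac{1-\tau_j}{1-\tau_{j-1}}\Big). \tag{2}$$
The variance lies in $[3/4,1]$.

Formula (2) also holds for adaptive queries. Indeed, whether $\mathfrak A$ asks a given sequence is determined by the earlier values of $y$ and by independent coins.

Let $\iota_j$ be $y_j$ minus its conditional mean. Substitution gives
$$M_j-M_{j-1}=c_j\iota_j/(1-\tau_j).$$
Thus $M$ is a martingale with conditionally Gaussian increments, whose variances sum to at most $\frac{16}9\cdot\frac14<1$. The exponential maximal inequality gives
$$\Pr\big(\max_j|M_j|>\log n\big)\le2e^{-(\log n)^2/2}.$$
By a union bound, w.h.p. all the quantities $|M_j|$, $|\alpha_u-s_u/2|$ and $|\beta_u-s_u/2|$ stay below $\log n$, for every node.

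While these bounds hold, the mean in (2) for the query $\{u,w\}$ is
$$\frac{s_us_w+O(\rho^{-1/2}\log n)}{16\sqrt d}=\frac{s_us_w}{16\sqrt d}+o(\delta). \tag{3}$$
Here we used $1/(\rho\sqrt d)=\Theta(\delta n^{\sigma/2})$ and $\sigma<a$.

**Step 4: an adversary can produce these answers.** Take the clusters to be $S_+=\{u:s_u>0\}$ and $S_-=\{u:s_u<0\}$. Their sizes lie in $[K,2K]$ w.h.p., and given the sizes they are uniformly placed.

If (2) has mean $\mu$ and variance $\varsigma^2$, the next answer equals $1$ with conditional probability
$$\pi=q-\delta+\kappa\,(2\Phi(\mu/\varsigma)-1).$$
Inside a cluster, (3) gives $\mu/\delta\to\infty$, so $\pi\ge p$. For every other pair $s_us_w\le0$, so $\mu\le o(\delta)$ and $\pi\le q$.

Now define an adversary who samples $\mathcal H$ given the clusters and keeps the values of $y$ privately. On each query, it looks at the underlying edge for the first time.

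- Inside a cluster, it changes $0$ to $1$ with probability $(\pi-p)/(1-p)$.
- Elsewhere, it changes $1$ to $0$ with probability $1-\pi/q$.

It then samples $y$ from its conditional law given the answer. It stops interfering if a norm check fails or one of the bounds in Step 3 is violated.

This is a legal adversary. Until it stops, the run has the same law as in Algorithm 2. Hence w.h.p. Algorithm 2 either returns "planted" while answering queries, or obtains $S_+$ and $S_-$ from $\mathfrak A$. In the second case,
$$\|X_U\|^2\ge\sum_{u\in U}\alpha_u^2\ge\frac{\min\{\Delta,K\}}{5\rho}>4d,$$
because $\Delta/\rho\gg d$ and $K/\rho=n/3\gg d$. The test again returns "planted", contradicting Conjecture 1. ∎

## C. Proof of Theorem 3

Suppose $\mathfrak A$ recovers the cluster of $\mathrm{PDS}(n,K,\delta)$ w.h.p. with $Q=n^{3a+4b-\varepsilon}$ queries. We may assume $\varepsilon<\min\{a,b\}$. Set $\sigma=\varepsilon/100$, $s=\lceil3/\sigma\rceil$, $t=2s^2$, and
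$$N=n^{2a+2b-4\sigma},\qquad k=n^{a+2b-3\sigma},\qquad h=n^{2b-\sigma},$$
$$D=n^{2a+2b-50\sigma},\qquad \gamma=n^{-a+30\sigma},\qquad \theta=\gamma n^{-\sigma}.$$
Let $\mathrm{PDS}^\circ$ denote the model with independent loops added. A loop has the higher edge probability exactly when its node is in the cluster.

### C.1. Two Tools

**Cloning.** For fixed $j$ and any gap $\delta'\to0$, a bit with gap $2j\delta'$ can be turned into $j$ independent bits with gap $\delta'$. Let $P_0=\mathrm{Ber}(q)^j$ and $P_1=\mathrm{Ber}(q+\delta')^j$. On input $i\in\{0,1\}$, sample from
$$P_0+\frac{i-q}{2j\delta'}(P_1-P_0).$$
This is a distribution because $-j\delta'/(1-q)\le P_1/P_0-1\le2j\delta'/q$. It averages to $P_0$ when $i\sim\mathrm{Ber}(q)$, and to $P_1$ when $i\sim\mathrm{Ber}(q+2j\delta')$.

**Padding.** Suppose $P_0=\lambda P_1+(1-\lambda)P_2$ for distributions $P_0,P_1,P_2$ and a constant $\lambda\in(0,1)$. We are given $n_1\le\lambda n_2/2$ *real* nodes containing an unknown cluster of known size $K'=o(n_2)$.

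Add $n_2-n_1$ *dummy* nodes and draw $B\sim\mathrm{Bin}(n_2-K',\lambda)$. W.h.p. $B\ge n_1-K'$. Give independent $P_1$ tags to the real nodes and to $B-(n_1-K')$ dummies. Give $P_2$ tags to the rest, and shuffle the names.

Exactly $B$ nodes outside the cluster receive $P_1$ tags. Up to total variation $o(1)$, the cluster is therefore uniform and the tags are independent, with law $P_1$ inside it and $P_0$ outside.

We use padding in two ways.

- **Loops.** With $\lambda=1/2$, loops as tags, and $\mathrm{Ber}(q)$ edges at dummies, padding turns $\mathrm{PDS}(N/4,k,\delta')$ into $\mathrm{PDS}^\circ(N,k,\delta')$.
- **Rows.** Take $P_1=\mathrm{Ber}(p)^h$ and $P_0=\mathrm{Ber}(q)^h$. The log-likelihood ratio is a sum of $h$ independent terms of size $O(\delta)$ and mean $O(\delta^2)$. Since $h\delta^2=n^{-\sigma}$, the ratio exceeds $2$ with $P_1$-probability $e^{-\Omega(n^\sigma)}$. After conditioning this event away, we may take $\lambda=1/3$. These laws depend only on the number of ones, so they can be sampled efficiently.

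### C.2. Folding the Queries

**Lemma 1.** *Let $Y\sim\mathrm{PDS}^\circ(N,k,2t\delta)$ have cluster $S$. There is a polynomial-time procedure that, given $Y$, outputs a tuple in $[N]^h$; call its output law $\mu_Y$. There are also a tuple $T$ and an event $\mathcal E$, generated from $(Y,S)$ and fresh coins, such that:*

1. *Given $S$, the tuple $T$ is uniform on $S^h$.*
2. *$\Pr(\mathcal E)=1-o(1)$.*
3. *$\mu_Y(\tau)\ge\theta^h\Pr(T=\tau,\mathcal E\mid Y,S)$ for all $\tau$.*

*Proof.* We define $T$ through an *informed run* that knows $S$. We then imitate this run without knowing $S$.

**The informed run.** Clone $Y$ into $t$ copies with gap $\delta$. Let $n_1=\lceil KN/k\rceil=o(n)$. Draw a uniform map $\varphi:[n_1]\to[N]$, conditioned on $S^*=\varphi^{-1}(S)$ having size $K$. This condition has probability at least $1/n$, since $K$ is a mode of $\mathrm{Bin}(n_1,k/N)$. Pad to $n$ nodes with row tags $R(w)\in\{0,1\}^h$.

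Run $\mathfrak A$ while maintaining a graph $F$, initially empty. A node becomes *heavy* when its degree in $F$ reaches $D$. Heavy nodes of $S^*$ are *marked* $u_1,u_2,\dots$ in order. Each query is answered by the first applicable rule.

- If it has a marked endpoint, write it as $\{u_\ell,w\}$ with $\ell$ minimal, and answer $R_\ell(w)$.
- If it has a heavy endpoint, answer with a fresh $\mathrm{Ber}(q)$ bit.
- Otherwise, insert it into $F$. If it has a dummy endpoint, answer with a fresh $\mathrm{Ber}(q)$ bit. If not, answer with the next unused clone of its image under $\varphi$.

If all $t$ clones of that image have been used, we record an *overflow* and answer with a fresh bit of the correct law.

After each insertion into $F$, and before answering, we inspect every neighborhood in $F$ and every set $V_j=\{u:\deg_F u\ge j\}$ with $1\le j\le D$. We also inspect the final output of $\mathfrak A$. Call a set $W$ *rich* if
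$$|W\cap S^*|\ge h+\gamma|W|.$$
The run *stops* when $h$ nodes are marked or an inspected set $W$ is rich. In the second case, complete the marked nodes to an $h$-tuple by sampling unmarked nodes of $W\cap S^*$ without replacement. If the run never stops, use the first $h$ nodes of $S^*$ as the tuple.

Let $T$ be the image of the tuple under $\varphi$. Let $\mathcal E$ be the event that the run stops without an overflow.

**Property 1.** Condition on $S$, $S^*$, the dummy set and the tags. Every answer not taken from a tag is a fresh bit whose law depends only on $S^*$. The queries, the answers and the chosen tuple are therefore independent of $\varphi$. The values of $\varphi$ are independent, uniform on $S$ for nodes of $S^*$, and uniform on $[N]\setminus S$ for the other real nodes. The tuple has distinct entries, so $T$ is uniform on $S^h$.

**Property 2.** Each tag bit is used at most once. Up to total variation $o(1)$, $\mathfrak A$ thus sees $\mathrm{PDS}(n,K,\delta)$ until the run stops. Since $S^*$ itself is rich, the run stops w.h.p.

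It remains to exclude overflow. Put $\xi=n^{-\sigma}$ and consider the answered edges of $F$. There are at most $Q\le\xi(N-k)^2$ of them, and all degrees are at most $D\le\xi(N-k)$.

No inspected set was rich when these edges were answered. Each node therefore has at most $h+\gamma D\le\xi k$ neighbors in $S^*$. Also, the number of edges meeting $S^*$ is at most
$$\sum_{j\le D}|V_j\cap S^*|\le\sum_{j\le D}\Big(h+\frac{2\gamma Q}j\Big)\le hD+2\gamma Q(1+\log D)\le\xi k^2 .$$

Since $F$ is independent of $\varphi$, two union bounds follow.

- Some node has $s$ neighbors with the same image with probability at most $nN\xi^s=o(1)$.
- Some $s$ disjoint edges have the same image with probability at most $N^2(2\xi)^s=o(1)$.

Outside these events, the edges with any given image form a graph whose maximum degree and matching number are both below $s$. Such a graph has fewer than $2s^2=t$ edges, so there is no overflow.

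**Property 3.** The procedure follows the informed run with four changes.

- It draws $\varphi$ without conditioning.
- It marks each new heavy node independently with probability $\gamma$.
- It gives up at an overflow.
- It guesses in advance the time and index of the rich set, among at most $n^3$ choices. If it reaches that time with fewer than $h$ marks, it completes the tuple by independent uniform draws from the guessed set $W$.

It outputs the image of its tuple, or an arbitrary tuple if this is undefined.

Fix $(Y,S)$ and an outcome of the informed run in $\mathcal E$ with $j$ marked nodes. There are at most $2Q/D$ heavy nodes, and $\gamma Q/D=o(h)$. The procedure therefore makes the same marking decisions with probability at least $\gamma^je^{-h}$.

In the completion, each informed draw has more than $\gamma|W|$ options, while the procedure has $|W|$. Each of the $h-j$ draws thus contributes a ratio of at least $\gamma$. The procedure produces this outcome with at least
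$$n^{-1}\cdot n^{-3}\cdot\gamma^he^{-h}\ge\theta^h$$
times its probability in the informed run. Summing over outcomes proves Property 3. ∎

### C.3. Recovering the Small Instance

Start from $\mathrm{PDS}(N/4,k,\delta_0)$ with $\delta_0=16t\delta/\sigma^2$. Add loops by padding, and clone the result into two graphs $G$ and $G'$. Given the cluster $S$, they are independent with gap $\delta_0/4$.

Form $Y$ by keeping each entry of $G$ with probability $\sigma^2/2$ and otherwise resampling it from $\mathrm{Ber}(q)$. Then $Y$ has gap $2t\delta$, so Lemma 1 applies.

**Step 1: $G$ says little about $T$.** Given $S$, the pairs $(G_e,Y_e)$ are independent, and
$$\Pr(G_e=1\mid Y_e=1)-\Pr(G_e=1\mid Y_e=0)=\frac{\sigma^2}2\cdot\frac{\mathrm{Var}\,G_e}{\mathrm{Var}\,Y_e}\le\sigma^2 .$$
Thus $G$ can be generated from $S$ and a random subset of the entries of $Y$, each revealed independently with probability $\sigma^2$.

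Expand the information in these entries by the chain rule. Because the $Y_e$ are independent, conditioning on all earlier entries can only increase each term. Hence
$$I(T;G\mid S)\le\sigma^2\sum_eI(T;Y_e\mid Y_{<e},S)\le\sigma^2h\log n. \tag{4}$$

**Step 2: $T$ is unusually likely.** Let $\nu=\mathbb E[\mu_Y\mid G]$, which can be sampled from $G$. Property 3 gives
$$\nu(\tau)\ge\theta^h\Pr(T=\tau,\mathcal E\mid G,S).$$
Summing over $\tau\in S^h$, the probability that $\mathcal E$ holds and $\nu(T)<(\theta/k)^h/n$ is at most $1/n$.

Let $\hat\nu$ be the empirical law of $N^{2h}$ fresh samples from $\nu$. Since $\theta/k\ge n^{27\sigma}/N$, Chebyshev's inequality shows that w.h.p.
$$\hat\nu(T)\ge(n^{26\sigma}/N)^h. \tag{5}$$

**Step 3: a small set contains much of $S$.** For each prefix of positive $\hat\nu$-probability, define its *container* as the set of next entries with conditional probability at least $n^{13\sigma}/N$. Other prefixes have empty containers. Every container has at most $Nn^{-13\sigma}$ nodes. Call a container *good* if it has at least $kn^{-\sigma}$ nodes of $S$.

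Suppose exactly $J$ entries of a tuple lie in the containers of their prefixes. Its $\hat\nu$-probability is then at most $n^J(n^{13\sigma}/N)^h$. By (5), the tuple $T$ has $J\ge13\sigma h$ w.h.p.

Let $\mathcal B$ be empty if a good container exists. Otherwise, let $\mathcal B$ be the set of tuples in $S^h$ with $J\ge13\sigma h$. In both cases,
$$|\mathcal B|/k^h\le2^hn^{-13\sigma^2h}\le n^{-12\sigma^2h}.$$
The set $\mathcal B$ is determined by $G$, $S$ and independent coins. Fano's inequality and (4) give
$$\Pr(T\in\mathcal B)\le\frac{\sigma^2h\log n+\log2}{12\sigma^2h\log n}=\frac1{12}+o(1).$$
A good container therefore exists with probability at least $11/12-o(1)$.

**Step 4: exact recovery.** For each nonempty container, form a candidate from the $k$ nodes with the most $G'$-neighbors in it. For a good container, Hoeffding's inequality separates each node correctly with failure probability at most
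$$\exp\Big(-\Omega\Big(\frac{\delta^2k^2n^{-2\sigma}}{Nn^{-13\sigma}}\Big)\Big)=e^{-\Omega(n^{9\sigma})}.$$
Its candidate is thus $S$ w.h.p.

Output the candidate that spans the most edges of $G'$. W.h.p. $S$ spans strictly more edges than every other $k$-set. Indeed, at most $N^{2i}$ such sets omit $i$ nodes of $S$. Each matches or beats $S$ with probability at most $e^{-ik\delta^2/2}$, and $k\delta^2=n^{a-3\sigma}\gg\log n$.

We have recovered the cluster with probability at least $11/12-o(1)$, in time
$$N^{O(h)}=\exp\big(O(\delta_0^{-2}n^{-\sigma}\log n)\big).$$
Since $N\le n$, $\delta_0=\Theta(n^{-b})$, $k/N=\Theta(n^{-a+\sigma})$ and $k^2\delta_0^2=\Theta(Nn^{-2\sigma})$, this contradicts Conjecture 2 with $\zeta=\sigma/2$. ∎
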